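# On the Reach of Multigrid Gibbs Sampling: Two Crossed Hierarchies, but Not Three

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Zanella and Roberts (2021) showed that the Gibbs sampler for a symmetric Gaussian multilevel model splits into independent low-dimensional chains, from which a good parametrization can be read off. Yang and Liu (2021), hereafter Y&L, compared this decomposition with multigrid Monte Carlo (Goodman and Sokal, 1989; Liu and Sabatti, 2000), where coarse moves are designed to speed up the chain. They asked how much symmetry a useful decomposition needs, whether it survives covariates in nested and crossed models, and whether partial centering extends to more factors and deeper hierarchies.

Behind these questions lies a single one. *For which models is there, on every design, a choice of coordinates or coarse moves that makes Gibbs sampling both fast and cheap?* We answer it for Gaussian random-intercept models with known variances. The boundary runs between

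$$y_i=\mu+a_{g_1(i)}+b_{g_2(i)}+\epsilon_i \tag{1.1}$$

and

$$y_i=\mu+a_{g_1(i)}+b_{g_2(i)}+c_{g_3(i)}+\epsilon_i, \tag{1.2}$$

where $i\in[1:N]$ and $g_k(i)$ is the level of factor $k$ in observation $i$.

- For (1.1) we construct, on **every** design, a multigrid Gibbs sampler that mixes in nearly linear work. Each factor may be replaced by a nested hierarchy of any depth, and fixed-effect covariates may be added.
- For (1.2) there are balanced designs on which **no** linear parametrization and no family of coarse moves is efficient. The optimal work is $N^2$, up to logarithms, when the variance ratio is $N$. Even with all variances equal to one, it can be at least $N^{9/7}$, up to logarithms. The bounds are unconditional and hold for every scan order.

Earlier results concern particular algorithms. Papaspiliopoulos et al. (2020) analyzed a collapsed sampler under balance conditions. Ghosh et al. (2022) and Ghosh and Zhong (2021) treated two factors under random missingness. Pandolfi et al. (2024) showed that exact Cholesky factors can be dense even for (1.1), and that conjugate gradients is fast on typical random designs. We know of no earlier lower bound that holds across all parametrizations.

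The link between (1.1) and graph Laplacians is well known (Jochmans and Weidner, 2019). Laplacian solvers (Spielman and Teng, 2014; Kyng and Sachdeva, 2016), combined with perturbation (Papandreou and Yuille, 2010), already sample (1.1) in nearly linear time. Our positive result shows that sparse Gibbs updates suffice, so both sides of the boundary concern the same class of samplers.

We write $|\cdot|$ for the Euclidean norm. The letter $C$, and the constants hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Running times count real arithmetic operations.

## 2 Gibbs Samplers in Arbitrary Parametrizations

### 2.1 Model, work and the main theorem

**Model GM** (General multilevel model). *Suppose*
$$y_i=X_i^\top\beta+\sum_{k=1}^K a^{(k)}_{g_k(i)}+\epsilon_i,\qquad i\in[1:N].$$
*The errors and random effects are independent centered Gaussians with known variances, and $\kappa$ is the ratio of the largest of these variances to the smallest. The vector $\beta\in\mathbb R^{p_0}$ has a flat or Gaussian prior. Every level is observed, and the posterior is proper.*

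Factor $l$ is *nested* in factor $k$ if $g_l(i)$ determines $g_k(i)$. A *structure* is a partial order on the factors, listing the nesting relations that a design must obey. Its *width* is the largest number of pairwise incomparable factors. Models (1.1) and (1.2) have widths two and three.

Let $x$ collect all parameters. The posterior is proportional to $\exp(-\frac12|Rx-\tilde y|^2)$. Here $R$ has one row, or *term*, for each observation and each random effect, and $p_0$ more if $\beta$ has a Gaussian prior. Thus the number of terms is $M\le (K+1)N+p_0$. Put
$$H=R^\top R,\qquad \langle u,v\rangle_H=u^\top Hv,\qquad \operatorname{cost}(u)=\#\{j:(Ru)_j\ne0\}.$$

**Sampler GS($u_1,\dots,u_T$).** *For $t=1,\dots,T$, replace $x$ by $x+\xi u_t$, where $\xi$ is drawn from its full conditional*
$$\xi\sim\mathcal N\left(-\frac{(Ru_t)^\top(Rx-\tilde y)}{|Ru_t|^2},\ \frac1{|Ru_t|^2}\right).$$

A step reads and changes $\operatorname{cost}(u_t)$ entries of the residual $Rx-\tilde y$. This number does not depend on the coordinates in which the model is written.

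A *scan* is any finite sequence of nonzero directions, deterministic or random, chosen independently of the state. Its *work* is the expected value of $\sum_t\operatorname{cost}(u_t)$. Its *norm* is that of its transition operator on the mean-zero functions in $L^2$ of the posterior. Define
$$W=\inf\{\text{work of a scan with norm at most }1/2\}.$$

The infimum covers every centered, non-centered and partially centered linear parametrization, their interweavings, and multigrid samplers with explicit coarse moves. A block update is a scan through an $H$-orthogonal basis of the block. In particular, one sweep of the collapsed sampler of Papaspiliopoulos et al. (2020) is a scan of work $O(N)$. An $H$-orthogonal basis of the whole space samples exactly, so $W=O(N^2)$ for fixed $K$ and $p_0$.

**Theorem 2.1.** Fix a structure, and let constants depend on $K$ and $p_0$.

(a) If the width is at most two, then $W\lesssim N\log^{15}(2N\kappa)$ for every design, all covariates and all variances.

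(b) If the width is at least three, there are designs with arbitrarily large $N$, with an intercept as the only fixed effect, and with $\kappa\le KN^2$, such that $W\gtrsim N^2/\log^7N$.

Part (a) is proved in Section 3 and part (b) in Section 4.

### 2.2 Two lemmas on projections

Let $\Pi_t$ be the $H$-orthogonal projection onto $u_t$. Given the directions, the expected deviation from the posterior mean is multiplied by
$$V=(\mathbb I-\Pi_T)\cdots(\mathbb I-\Pi_1)$$
(Amit, 1991). Testing on linear functions shows that the norm of a scan is at least $\|EV\|_H$. For a deterministic scan the norm equals $\|V\|_H$, because the maximal correlation of two jointly Gaussian vectors is their first canonical correlation (Liu et al., 1994; Y&L, Lemma 2.1).

**Lemma 2.1.** For every nonzero linear map $\Gamma$ on the parameter space,
$$W\ge\frac14\operatorname{tr}(\Gamma H^{-1}\Gamma^\top)\ \inf_{\Gamma u\ne0}\frac{\operatorname{cost}(u)\,|u|_H^2}{|\Gamma u|^2}.$$

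*Proof.* Give matrices the inner product $\langle Y,Y'\rangle=\operatorname{tr}(Y^\top HY')$. Put $Y_0=Y=H^{-1}\Gamma^\top$ and $Y_t=(\mathbb I-\Pi_t)Y_{t-1}$. Pythagoras' theorem gives $\sum_t\|\Pi_tY_{t-1}\|^2\le\|Y\|^2$. Hence
$$\|Y\|^2-\langle Y,Y_T\rangle=\sum_t\langle\Pi_tY,\Pi_tY_{t-1}\rangle\le\|Y\|\Big(\sum_t\|\Pi_tY\|^2\Big)^{1/2}.$$
If the scan has norm at most $1/2$, then $E\langle Y,Y_T\rangle\le\|Y\|^2/2$. By Jensen's inequality,
$$E\sum_t\|\Pi_tY\|^2\ge\|Y\|^2/4. \tag{2.1}$$
It remains to note that $\|Y\|^2=\operatorname{tr}(\Gamma H^{-1}\Gamma^\top)$ and $\|\Pi_tY\|^2=|\Gamma u_t|^2/|u_t|_H^2$. ∎

*Remark.* The proof of (2.1) also applies when $\Pi_t$ projects onto a whole block.

The second lemma is a standard estimate for subspace corrections (Xu, 1992).

**Lemma 2.2.** Suppose that each term is changed by at most $\omega$ of the directions $u_1,\dots,u_T$. Then, for every $v$,
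$$|v|_H^2-|Vv|_H^2\ge\omega^{-2}\sum_t\frac{\langle v,u_t\rangle_H^2}{|u_t|_H^2}.$$

*Proof.* Normalize $|u_t|_H=1$. Put $v_0=v$, $r_t=\langle v_{t-1},u_t\rangle_H$ and $v_t=v_{t-1}-r_tu_t$. The left side equals $|r|^2$. Since $\langle v_t,u_t\rangle_H=0$,
$$\langle v,u_t\rangle_H=\sum_{t'\le t}\langle u_t,u_{t'}\rangle_H\,r_{t'}.$$
Let $f_t$ be the entrywise absolute value of $Ru_t$. Then $|\langle u_t,u_{t'}\rangle_H|\le f_t^\top f_{t'}$. The Gram matrix of the $f_t$ has norm at most $\omega$, because they are unit vectors and at most $\omega$ of them are nonzero in any coordinate. Therefore $\sum_t\langle v,u_t\rangle_H^2\le\omega^2|r|^2$. ∎

## 3 Two Crossed Hierarchies with Regression Covariates

**Theorem 3.1.** Suppose Model GM has width at most two. Let $0<\varepsilon\le1/2$ and $\lambda=\log(2M\kappa/\varepsilon)$. A randomized algorithm runs in time $O((1+p_0)^2M\lambda^C)$ and, with probability at least $1-\varepsilon$, returns a deterministic scan with norm at most $\varepsilon$ and work at most $CM(\lambda^{15}+p_0)$.

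This contains Theorem 2.1(a). We hold $\beta$ fixed until the last step of the proof.

### 3.1 Centering turns the model into a graph

By Dilworth's theorem, the factors split into two chains, one of which may be empty. In the first chain, replace each effect by its sum with all its ancestors. In the second chain, replace it by minus that sum. Add a ground vertex whose value is zero.

Every term is now a difference of two values. A prior term compares a level with its parent, or with the ground. An observation compares its finest levels in the two chains. After rescaling,
$$|u|_H^2=\sum_e\tau_e(\nabla_eu)^2,\qquad 1\le\tau_e\le\kappa,$$
on a connected graph with at most $M$ edges, where $\nabla_eu$ is the difference of $u$ across $e$.

Any function on the vertices defines a direction once its ground value is subtracted. Its cost is the number of edges across which it changes. We use the same notation $|\cdot|_H$ and $\langle\cdot,\cdot\rangle_H$ for vector-valued functions, summing over coordinates.

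### 3.2 Coarse moves from random partitions

The next lemma combines the exponential shifts of Miller et al. (2013) with the smoothing of random partitions used by Lee and Naor (2005).

**Lemma 3.1.** Give the edges nonnegative lengths, let $\operatorname{dist}$ be the shortest-path distance, and let $\Delta>0$. Fix $C_0$. With probability at least $1-e^{-C_0\lambda}$, we can compute in time $O(M\lambda^2)$ functions $\varphi_z\ge0$, indexed by the vertices and summing to one, such that:

(i) at most $C\lambda$ of them are nonzero at any vertex;

(ii) $\varphi_z(v)>0$ implies $\operatorname{dist}(v,z)\le C\lambda\Delta$;

(iii) $\sum_z|\varphi_z(v)-\varphi_z(v')|\le C\lambda\operatorname{dist}(v,v')/\Delta$.

Here the constants depend on $C_0$.

*Proof.* Draw independent exponential variables $\delta_z$ with mean $\Delta$. Define
$$S_z(v)=\delta_z-\operatorname{dist}(v,z),\qquad \psi_z=\big(S_z-\max_{z'}S_{z'}+\Delta\big)_+,\qquad \varphi_z=\frac{\psi_z}{\sum_{z'}\psi_{z'}}.$$

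Fix $v$. Condition on its $(j+1)$-st largest score and on which $j$ centers score higher. Their excesses over that score are independent. By lack of memory, each is at least $\Delta$ with probability at least $e^{-1}$. So more than $j$ functions are nonzero at $v$ with probability at most $(1-e^{-1})^j$. A union bound gives (i).

Since $S_v(v)\ge0$, the inequality $\psi_z(v)>0$ forces $\operatorname{dist}(v,z)<\delta_z+\Delta$. A union bound over the $\delta_z$ gives (ii).

Each $\psi_z$ is 2-Lipschitz, and $\sum_z\psi_z\ge\Delta$. The left side of (iii) is therefore at most $(2/\Delta)\sum_z|\psi_z(v)-\psi_z(v')|$. Now apply (i).

If $\psi_z(v)>0$, then $\psi_z$ is positive along every shortest path from $z$ to $v$. Thus we can run Dijkstra's algorithm from all centers at once, in order of decreasing score, and propagate only labels with $\psi_z>0$. By (i), this takes $O(M\lambda)$ heap operations. ∎

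### 3.3 Construction and convergence rate

We build the scan in rounds. Let $V$ be the mean recursion of the scan built so far, written in the centered coordinates. Initially $V=\mathbb I$. Let $Y(v)$ be the row of $V$ at vertex $v$, with $Y=0$ at the ground. The remaining error is measured by
$$\mathcal E=|Y|_H^2=\operatorname{tr}(V^\top HV).$$

**Construction MG** (One round).

1. *Apply $V$ to $O(\lambda)$ fresh standard Gaussian vectors. From their differences across the edges, compute lengths satisfying $|\nabla_eY|\le\ell_e\le2|\nabla_eY|$.*
2. *Set $\Delta_0=(M\sum_e\tau_e\ell_e^2)^{1/2}$ and $\Delta_j=2^{-j}\Delta_0$. For $j=1,\dots,J=\lceil C\lambda\rceil$, draw $\{\varphi^j_z\}$ from Lemma 3.1 at scale $\Delta_j$. At $j=0$, use the single function $1$, centered at the ground.*
3. *Append all nonconstant products $\varphi_z^j\varphi_{z'}^{j-1}$, for $j\in[1:J]$, to the scan, in any order.*

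Step 1 succeeds with probability at least $1-e^{-C_0\lambda}$, by the chi-squared tail bound and a union bound over the edges.

**Lemma 3.2.** A successful round adds work at most $CM\lambda^3$ and multiplies $\mathcal E$ by at most $1-1/(C\lambda^{11})$.

*Proof.* By Lemma 3.1(i), each edge is changed by at most $\omega=C\lambda^2J\lesssim\lambda^3$ new directions. This gives the work bound.

We next expand $Y$ in the new directions. Note that $|Y(v)-Y(v')|\le\operatorname{dist}(v,v')\le\Delta_0$. Put
$$Y_j=\sum_z\varphi^j_z\,Y(z).$$
Then $Y_0=0$, and Lemma 3.1(ii) gives $|Y(v)-Y_J(v)|\le C\lambda\Delta_J$ at every vertex. As $\Delta_0^2\le4M\mathcal E$, a large enough constant in $J$ ensures
$$|Y-Y_J|_H^2\le M\kappa(2C\lambda\Delta_J)^2\le\mathcal E/4.$$
Consequently $\langle Y,Y_J\rangle_H\ge\mathcal E/2$.

Since each family sums to one,
$$Y_j-Y_{j-1}=\sum_{z,z'}\varphi_z^j\varphi_{z'}^{j-1}\,\big(Y(z)-Y(z')\big).$$
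Thus, up to an additive constant, $Y_J=\sum_\alpha u_\alpha\theta_\alpha$. Here the $u_\alpha$ are the new directions and the $\theta_\alpha$ are vectors.

At scale $j$, the two factors of $u_\alpha$ are both positive at some vertex. So Lemma 3.1(ii) gives $|\theta_\alpha|\lesssim\lambda\Delta_j$. Lemma 3.1(iii), applied to both factors, gives
$$\sum_{\alpha\text{ at scale }j}|\nabla_eu_\alpha|\lesssim\lambda\ell_e/\Delta_j.$$
Squaring, and summing over edges and scales, we obtain
$$\sum_\alpha|\theta_\alpha|^2|u_\alpha|_H^2\lesssim J\lambda^4\sum_e\tau_e\ell_e^2\lesssim\lambda^5\mathcal E.$$

Let $g_\alpha=\sum_e\tau_e(\nabla_eu_\alpha)\nabla_eY$. Its entries are the $H$-inner products of $u_\alpha$ with the columns of $V$. By Cauchy–Schwarz,
$$\frac{\mathcal E}2\le\sum_\alpha\theta_\alpha^\top g_\alpha\lesssim(\lambda^5\mathcal E)^{1/2}\Big(\sum_\alpha\frac{|g_\alpha|^2}{|u_\alpha|_H^2}\Big)^{1/2}.$$
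The last sum is therefore at least $\mathcal E/(C\lambda^5)$. Apply Lemma 2.2 to each column of $V$ and add. The decrease in $\mathcal E$ is at least $\mathcal E/(C\lambda^5\omega^2)$. ∎

*Proof of Theorem 3.1.* Initially $\mathcal E=\operatorname{tr}H\le2M\kappa$. Summing along paths to the ground gives $|v|\le M|v|_H$, so $\|V\|_H\le M\sqrt{\mathcal E}$. Put $\kappa'=(1+KN\kappa)^{1/2}$. After $C\lambda^{12}$ successful rounds,
$$|Vv|_H\le\frac{\varepsilon}{1+\kappa'}|v|_H\quad\text{for every $v$ with zero $\beta$-part.} \tag{3.1}$$
For $C_0$ large, all rounds succeed with probability at least $1-\varepsilon$. The work is $O(M\lambda^{15})$. The construction takes time $M\lambda^{O(1)}$, since $V$ is only ever applied to vectors by running the scan.

Now release $\beta$, and let $V$ act on the full parameter space. For a vector $v$, let $f$ have the same $\beta$-part and zero random effects. The observation terms of $v-f$ have squared norm at most $KN\kappa$ times that of its prior terms. Cauchy–Schwarz then gives $|f|_H\le\kappa'|v|_H$. By (3.1),
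$$|Vv-Vf|_H\le\varepsilon|v|_H.$$
The vectors $Vf$ form a $p_0$-dimensional subspace. Append an $H$-orthogonal basis of it to the scan. This adds work at most $p_0M$ and takes time $O((1+p_0)^2M\lambda^C)$. It replaces $Vv$ by its residual from that subspace, whose norm is at most $\varepsilon|v|_H$. ∎

*Remark.* Learning coarse spaces from relaxed test vectors is the idea of bootstrap algebraic multigrid (Brandt et al., 2011), and the lengths $\ell_e$ are a form of algebraic distance (Chen and Safro, 2011). Building a single operator from successive metric decompositions recalls Räcke (2008). Lemma 3.2 supplies a convergence guarantee on every weighted graph. We have not optimized its exponents.

## 4 Three Crossed Factors

Throughout this section $\mu$ has a flat prior.

**Theorem 4.1.** Let $n=4^d$ be large and let $q\ge1$ be an integer. There is a design $D(n,q)$ for (1.2) with $N\asymp q^3n\log n$ observations. No cell is repeated, and all levels of any one factor are observed equally often. If the errors have variance one and all effects have variance $s^2$, then
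$$W\gtrsim\min\left\{\frac{s^2nq^5}{\log^2n},\ \frac{n^2q}{\log^5n}\right\}.$$

We construct many poorly determined contrasts such that any move that changes them appreciably is either dense or strongly penalized by the data.

### 4.1 Encoding a linear equation in a design

Represent each variable $w_j$ by two levels $j^+,j^-$ of the first factor, with
$$w_j=a_{j^+}-a_{j^-}.$$
Consider a signed sum $\sum_{h=1}^r\varsigma_hw_{j_h}$, where $r\ge2$, $\varsigma_h=\pm1$, and repetitions are allowed. Create new levels $b_1,\dots,b_r$ and $c_1,\dots,c_r$ of the other two factors. Observe the $2r$ distinct cells
$$(j_h^{\varsigma_h},\,b_h,\,c_h),\qquad(j_h^{-\varsigma_h},\,b_{h+1},\,c_h),\qquad h\in\mathbb Z/r\mathbb Z.$$
We call these cells a *cycle*. Their *alternating sum* adds the cells of the first kind and subtracts those of the second. Two facts will be used.

(F1) The alternating sum of the linear predictors is $\sum_h\varsigma_hw_{j_h}$.

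(F2) Any values on the cycle with alternating sum zero can be fitted exactly by the $b_h$ and $c_h$. Each fitted effect is bounded by the sum of the absolute values on the cycle.

For (F2), set $b_1=0$ and solve successively around the cycle.

### 4.2 The design and the lower bound

Let $H_4$ be a $4\times4$ Hadamard matrix, and define
$$F_t=\mathbb I_{4^{t-1}}\otimes(H_4/2)\otimes\mathbb I_{4^{d-t}},\qquad F=F_d\cdots F_1.$$
These matrices are orthogonal, and $F$ has entries $\pm n^{-1/2}$.

We use the restricted isometry theorem for such matrices (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). If $i_1,\dots,i_L$ are independent uniform indices and $L\ge Cm\log^4n$, then, with probability tending to one,
$$\sum_{l=1}^L(F^\top v)_{i_l}^2\le\frac{3L}{2n}|v|^2$$
for all $v$ with at most $m$ nonzero entries.

Take $L=n/4$. The expected number of coinciding pairs of indices is at most $n/32$. Hence there is a set $\Omega\subset[1:n]$ with $|\Omega|\ge n/8$, and an integer $m\asymp n/d^4$, such that the submatrices of $F$ satisfy
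$$\|F_{S,\Omega}\|_2^2\le1/2\quad\text{whenever }|S|\le m. \tag{4.1}$$

Introduce variables $w^{(0)}\in\mathbb R^\Omega$, extended by zero to $\mathbb R^n$, and $w^{(1)},\dots,w^{(d)}\in\mathbb R^n$. Create one cycle for each coordinate of
$$2\big(w^{(t)}-F_tw^{(t-1)}\big),\qquad t\in[1:d].$$
Each coordinate is a signed sum of between two and six variables. Storing a computation layer by layer in this way follows the clock construction of Kitaev et al. (2002).

A variable occurs four times if $t=0$, twice if $t=d$, and six times otherwise. Add cycles for the trivial sum $w_j-w_j$ until every variable occurs six times. The result is $D(n,1)$. It has $N\asymp nd$ cells. Each level of the first factor is observed six times, and every other level twice.

Let $Z$ be its design matrix, including the intercept. For a direction $u$, write $w^{(t)}(u)$ for the corresponding contrasts. In this section $|u|$ excludes the intercept.

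**Lemma 4.1.** (a) Every $w\in\mathbb R^\Omega$ equals $w^{(0)}(u)$ for some $u$ with zero intercept, $Zu=0$ and $|u|^2\lesssim d|w|^2$.

(b) For every $u$ and every $S\subset[1:n]$ with $|S|\le m$,
$$|w^{(0)}(u)|^2\le12d\,|Zu|^2+4\,|w^{(d)}(u)_{S^c}|^2.$$

*Proof.* For (a), set $w^{(t)}=F_t\cdots F_1w$ and $a_{j^\pm}=\pm w_j/2$ in every layer. All alternating sums vanish, so (F2) supplies the remaining effects. Each layer has norm $|w|$. Cycles and degrees have bounded size, which gives the norm bound.

For (b), each cycle has at most twelve cells. By (F1) and Cauchy–Schwarz,
$$|w^{(d)}-Fw^{(0)}|^2\le d\sum_t|w^{(t)}-F_tw^{(t-1)}|^2\le3d\,|Zu|^2.$$
By (4.1), $|w^{(0)}|^2\le2|(Fw^{(0)})_{S^c}|^2$. The triangle inequality finishes the proof. ∎

To obtain $D(n,q)$, replace each level by a block of $q$ levels, and each cell by the complete $q\times q\times q$ table on its three blocks.

*Proof of Theorem 4.1.* For a direction $u$, let $u_j\in\mathbb R^q$ be its part in block $j$, and let $\bar u_j$ be the block mean. Let $\bar u$ collect these means and the intercept. The usual analysis of variance in each complete table gives
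$$|u|_H^2=s^{-2}|u|^2+q^3|Z\bar u|^2+q^2\sum_jd_j|u_j-\bar u_j\mathbf 1|^2, \tag{4.2}$$
where $d_j\in\{2,6\}$ is the degree of $j$ in $D(n,1)$.

Apply Lemma 2.1 with $\Gamma u=w^{(0)}(\bar u)$. The posterior variance of coordinate $i$ is $\sup_u(\Gamma u)_i^2/|u|_H^2$. Testing on the block-constant vectors from Lemma 4.1(a) yields
$$\operatorname{tr}(\Gamma H^{-1}\Gamma^\top)\gtrsim\frac{ns^2}{qd}. \tag{4.3}$$
It therefore suffices to show that
$$\operatorname{cost}(u)\,|u|_H^2\gtrsim\min\{mq^2/s^2,\ q^6/d\}\,|\Gamma u|^2. \tag{4.4}$$
Recall that every nonzero random effect of $u$ contributes one to its cost.

*Case 1: $\operatorname{cost}(u)\ge mq/2$.* We have $|u|_H^2\ge q|\bar u|^2/s^2\ge q|\Gamma u|^2/(2s^2)$, which gives (4.4).

*Case 2: $q^3/4\le\operatorname{cost}(u)<mq/2$.* Call a block *heavy* if more than half its entries are nonzero. Fewer than $m$ blocks are heavy. Any other block satisfies $|u_j-\bar u_j\mathbf 1|^2\ge q\bar u_j^2/2$. By (4.2),
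$$\sum_{j\text{ not heavy}}\bar u_j^2\le|u|_H^2/q^3.$$
Let $S$ index the variables of layer $d$ that have a heavy block. Lemma 4.1(b) gives $|\Gamma u|^2\le(12d+8)|u|_H^2/q^3$, and (4.4) follows.

*Case 3: $\operatorname{cost}(u)<\min\{q^3/4,\,mq/2\}$.* Let $v_j$ be a most frequent value in $u_j$, and let $\nu_j$ count the entries that differ from it. Consider a table containing block $j$. For each choice of the other two levels, at least $\nu_j$ predictors change. Hence
$$\nu_j\le\operatorname{cost}(u)/q^2<q/4.$$

Let $v$ collect the $v_j$ and the intercept of $u$. In each table, more than $(3q/4)^3>\operatorname{cost}(u)$ cells have all three effects at their most frequent values. Their common change must be zero, so $Zv=0$. Each nonzero $v_j$ contributes at least $3q/4$ to the cost, so fewer than $m$ are nonzero. Lemma 4.1(b) now gives $w^{(0)}(v)=0$.

By Cauchy–Schwarz,
$$(\bar u_j-v_j)^2\le\frac{\nu_j}{q^2}|u_j-v_j\mathbf 1|^2=\frac{\nu_j}{q^2}\Big(|u_j-\bar u_j\mathbf 1|^2+q(\bar u_j-v_j)^2\Big).$$
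Absorbing the last term on the left and using (4.2), we get
$$|\Gamma u|^2\le2\sum_j(\bar u_j-v_j)^2\lesssim\frac{\operatorname{cost}(u)}{q^6}\,|u|_H^2.$$
This proves (4.4), and with it the theorem. ∎

**Corollary 4.1.** (a) On $D(n,1)$, for every $s\ge1$,
$$\min\left\{\frac{s^2N}{\log^3N},\ \frac{N^2}{\log^7N}\right\}\lesssim W\lesssim\min\{s^2N,\ N^2\}.$$

(b) Fix any four positive variance components. On $D(n,\lceil n^{1/4}\rceil)$ we have $W\gtrsim N^{9/7}/\log^7N$, with a constant depending on those components.

*Proof.* Both lower bounds follow by substitution. Changing the variances by bounded factors changes (4.3) and (4.4) by bounded factors.

For the upper bound, first hold $\mu$ fixed and update single effects, whose directions are the coordinate vectors $e_j$. Every $v$ satisfies $\sum_jv_j^2|e_j|_H^2\le(1+6s^2)|v|_H^2$. By Cauchy–Schwarz,
$$\sum_j\frac{\langle v,e_j\rangle_H^2}{|e_j|_H^2}\ge\frac{|v|_H^2}{1+6s^2}.$$
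Lemma 2.2, with $\omega=3$, shows that $O(s^2)$ sweeps suffice. One further direction, $H$-orthogonal to all the $e_j$, handles $\mu$. The bound $N^2$ was noted in Section 2.1. ∎

Thus, on $D(n,1)$, no sampler in our class beats the better of single-site updating and dense exact sampling by more than logarithmic factors.

*Remark 1.* Exact joint updates of two entire factors do not remove the obstruction. Let $\Pi$ project onto two factors and $\mu$, and let $I_*$ be the infimum in Lemma 2.1. Apply that lemma and Theorem 3.1 to the conditional model. In the notation of (2.1), this gives $\|\Pi Y\|^2\lesssim N\log^{15}(2N\kappa)/I_*$. By (2.1), the expected number of such block updates needed is at least the bound of Theorem 4.1 divided by $CN\log^{15}(2N\kappa)$.

### 4.3 Wider structures and random slopes

Let $\|u\|_0$ count the nonzero random effects of $u$. On $D(n,1)$, Lemma 4.1(b) and the prior terms give
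$$\max\{1,\|u\|_0\}\,|u|_H^2\gtrsim\min\{m/s^2,\ 1/d\}\,|\Gamma u|^2.$$
The lower bound of Corollary 4.1(a) therefore transfers to any model of comparable size that has a linear map $u\mapsto u'$, into the directions of $D(n,1)$, with two properties:

- $\|u'\|_0\le\operatorname{cost}(u)$ and $|u'|_H\lesssim|u|_H$;
- each vector of Lemma 4.1(a) is the image of a direction of comparable $H$-norm.

To see this, apply Lemma 2.1 to the map $u\mapsto\Gamma u'$.

*Proof of Theorem 2.1(b).* Put $D(n,1)$ on three incomparable factors, with $s^2=N$. Define every other factor as the interaction of those among the three in which it must be nested. If there are none, give it a single level. By transitivity, this design obeys the structure.

Give the extra effects variance $1/(KN)$, and let $u'$ discard them. Their contribution to the predictors has squared norm at most that of their prior terms. Hence $|u'|_H^2\le2|u|_H^2$. Extension by zero provides the required preimages. ∎

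*Remark 2.* Fixed-effect covariates are harmless by Theorem 3.1, but a single random slope is not. Consider two crossed factors with
$$y_i=\mu+a_{g_1(i)}+b_{g_2(i)}+X_ic_{g_2(i)}+\epsilon_i,\qquad X_i\in\{-1,0,1\},$$
where the errors have variance one and all effects have variance $s^2$.

Use all levels of $D(n,1)$ as levels of the first factor. For each cell $(j,j',j'')$ of $D(n,1)$, create a level of the second factor with three observations. These lie at first-factor levels $j,j'',j'$ and have $X_i=-1,0,1$, respectively. Their second difference is $a_j+a_{j'}-2a_{j''}$.

Let $u'$ have zero intercept, equal $a$ on the first two factors of $D(n,1)$, and equal $-2a$ on the third. When the second difference vanishes, the random intercept and slope can cancel all three predictors. Both transfer properties follow. So the lower bound of Corollary 4.1(a) holds for this model too.

### 4.4 Implications for general linear regression models

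Y&L observed that a mixed model with an arbitrary random-effects matrix is just a general regression. The cycles show that three random intercepts already have this generality. The argument is in the spirit of Kyng and Zhang (2017), who proved related completeness results for other structured linear systems.

**Proposition 4.1.** Let $X\in\mathbb Z^{n\times p}$ have full column rank, with every row of $\ell_1$ norm at most $r\ge2$. Let $y\in\mathbb R^n$, and let $\pi_0(w)\propto\exp(-\frac12|y-Xw|^2)$. There is a data set for (1.2), with $2rn$ observations, error variance $1/(2r)$ and effect variances $s^2$, in which the posterior of the contrasts $w$ is within total variation distance
$$C\big(r|y|^2+nr^3E_{\pi_0}|w|^2\big)/s^2$$
of $\pi_0$.

*Proof.* Encode each row of $X$ as a cycle. Pad every cycle to length $2r$ with pairs of cells that share a dummy first-factor level. In cycle $i$, put response $y_i$ in one cell of the first kind and zero in the others.

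By (F1) and (F2), the minimum residual sum of squares given $w$ is $|y-Xw|^2/(2r)$. It is attained by effects of squared norm at most $C(r|y|^2+nr^3|w|^2)$. Gaussian marginalization equals minimization of the exponent, up to a constant. So the posterior of $w$ is proportional to $\pi_0e^{-h}$, where
$$0\le h(w)\le C(r|y|^2+nr^3|w|^2)/s^2.$$
The normalized density is at least $\pi_0e^{-h}$. Its distance from $\pi_0$ is therefore at most $E_{\pi_0}h$. ∎

Suppose some algorithm, Gibbs or otherwise, sampled (1.2) on all designs in nearly linear time, with polylogarithmic dependence on $\kappa$. After scaling $y$, it would solve all these least-squares problems in nearly linear time, for bounded $r$ and polynomial condition number. We know of no such solver.

## 5 Concluding Remarks

For Gaussian random-intercept models, the reach of multigrid Gibbs sampling is determined by the width of the factor structure. Depth, imbalance and a fixed number of covariates do not prevent nearly linear work when the width is at most two. A third crossed factor, or one random slope on two crossed factors, can make every linear reparametrization inefficient.

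The lower bound has a definite scope. It concerns conditional draws along directions chosen independently of the state, and it charges each draw for the terms it changes. It does not cover momentum methods, or algorithms that apply dense moves implicitly through aggregated statistics or fast transforms. For those we have only the reduction in Proposition 4.1. On the positive side, the logarithmic factors are large, and we make no claim about practical performance.

Two quantitative questions remain. Is $9/7$ the worst exponent for three factors with fixed variances? How small can the logarithmic overhead be for two?
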